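# NEARLY OPTIMAL LOCAL COARSE SPACES FOR INDEFINITE AND NONSYMMETRIC SYSTEMS FROM PRODUCTS WITH THE MATRIX AND ITS ADJOINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a randomized two-level Krylov algorithm that applies to every nonsingular matrix $A$. The unknowns are divided among $p$ tasks, and a coarse space is measured by $\kappa=\max\{1,\|QAQ\|\,\|QA^{-1}Q\|\}$, where $Q$ projects onto its orthogonal complement. We first show that any coarse space gives an iteration with convergence factor $1-1/O(\kappa)$, even if its Galerkin matrix is singular. Suppose next that an unknown coarse space with at most $m$ vectors per task has the value $\kappa$. Given its size and the two norms, the algorithm finds, with high probability, a coarse space of value at most $16\kappa$ whose dimension is larger by at most a squared logarithmic factor. It uses $m\kappa$ matrix-vector products, up to logarithms of the order and condition number of $A$. This count is optimal up to logarithms, whereas deterministic algorithms can require order $p$ products when $m=\kappa=1$. We assume exact arithmetic, direct solution of the coarse problems, and products with both $A$ and $A^*$ that can be reported separately for each task.

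**Key words.** multisplittings, Krylov subspaces, coarse spaces, deflation, indefinite matrices, nonsymmetric matrices, randomized algorithms, inexact Newton method.

## 1. Introduction.

When a large system of equations is divided among more processors, the number of Krylov iterations usually grows. The standard remedy is a coarse space, but its algebraic theory rests largely on positive definiteness. We consider two problems for an arbitrary nonsingular matrix $A\in\mathbb C^{n\times n}$.

**Problem 1: Using a Coarse Space.** Given a subspace $V$, solve $Ax=b$ at a rate that depends only on how much of $A$ and of $A^{-1}$ lies outside $V$.

**Problem 2: Finding a Coarse Space.** From products with $A$ and $A^*$, construct a subspace with a locally supported basis that is nearly as good, and nearly as small, as the best one.

To make these precise, divide the unknowns into $p$ disjoint blocks, and let $D_l$ be the coordinate projector onto block $l$. We call $V$ *local* if it is the sum of the spaces $V_l=D_lV$. Its *width* is $\max_l\dim V_l$. Let $Q=Q_V$ be the orthogonal projector onto $V^\perp$, and let $T_V$ denote the restriction of $QTQ$ to $V^\perp$. Norms without a subscript are Euclidean or spectral. We measure $V$ by

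$$\kappa(V)=\max\{1,\ \|A_V\|\,\|(A^{-1})_V\|\}.\tag{1}$$

For $V=\{0\}$ this is $\operatorname{cond}(A)$. If the Galerkin coarse matrix is nonsingular, then $(A^{-1})_V$ is the inverse of the Schur complement on which deflated Krylov methods [22] iterate.

Neither norm in (1) increases when $V$ is enlarged. Suppose a coarse space has an overlapping basis with at most $m$ vectors nonzero in any block. Then the pieces of these vectors span a local space of width at most $m$ that is at least as good. Different trial and test spaces can likewise be replaced by their sum.

A *split product* with $A$ takes a vector $v$ and returns the $p$ vectors $AD_lv$. Each task applies its own block of columns, so the arithmetic is that of the ordinary product $Av$, which is the sum of the results. We count products and coarse solves, but not the work inside a coarse solve. The matrix $A$ may already include a preconditioner, such as block Jacobi.

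Our starting point is the inexact Newton method of Huang and O'Leary [16]. There, $p$ multisplitting tasks [23] send vectors to an accumulation task, which is free to add or drop directions. The authors leave open how the structure of a problem should be used to obtain an effective multisplitting. Multipreconditioned conjugate gradients [6, 24] also retain a separate direction from each task.

Much is known about Problems 1 and 2 for special matrices. Local eigenproblems give guaranteed coarse spaces in the positive definite case [25], even algebraically [1]. The extension to general matrices in [1] is supported by experiments. Indefinite elliptic problems can be treated if the coarse mesh is fine enough [7]. The norm convergence theory of nonsymmetric algebraic multigrid [5, 19] needs both approximation properties and hypotheses that keep the coarse correction bounded.

The idea of cutting slowly converging random vectors into local pieces comes from adaptive smoothed aggregation [4]; see [20] for a recent analysis of such vectors in the positive definite case. Lüscher [18] used the idea for the non-Hermitian Dirac operator, where it is now standard practice [13]. We know of no published guarantee for such a construction that covers every nonsingular matrix.

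We prove the following results, in exact arithmetic and with access to both $A$ and $A^*$.

- Every subspace $V$ gives a two-level iteration with convergence factor $1-1/O(\kappa(V))$. No stability of the Galerkin problem is needed (Theorem 3.2).
- Let $W$ be an unknown local space of width $m$. Given its size, the two norms in (1), and a bound on $\operatorname{cond}(A)$, a randomized algorithm finds a local $V$ with $\kappa(V)\le16\kappa(W)$. Up to logarithmic factors, $V$ has the width and dimension of $W$, and the cost is $m\kappa(W)$ products (Theorem 4.4). If these numbers are unknown, $Ax=b$ can be solved at the same cost up to further logarithms (Corollary 4.5).
- In the worst case the factor $m\kappa(W)$ cannot be improved, and randomization is necessary (Theorems 6.1 and 6.2).

A matrix of this kind can have order $pm$ outlying singular values at each end of its spectrum. The classical Krylov bounds for outliers [2] are proportional to their total number. Ours is proportional to the number per task.

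In §2 we describe the algorithms. Problem 1 is treated in §3 and Problem 2 in §4. Section 5 applies the results to the Newton equation, §6 contains the lower bounds, and §7 gives examples.

## 2. The Algorithms.

**2.1. Reduction to a Hermitian Matrix.** If $A$ is not Hermitian, we work with

$$\mathcal A=\begin{pmatrix}0&A\\A^*&0\end{pmatrix},\tag{2}$$

the projectors $\operatorname{diag}(D_l,D_l)$, and the right-hand side $(b,0)$. The lower half of an approximate solution solves $Ax=b$ with no larger residual.

The space $W\oplus W$ gives the same two norms in (1) for $\mathcal A$ as $W$ does for $A$. Conversely, if $\mathcal V$ is local for $\mathcal A$, then the upper and lower halves of its vectors span a local space $V$ with $\mathcal V\subset V\oplus V$. Each passage at most doubles the width and dimension. It therefore suffices to describe the algorithms for a Hermitian, generally indefinite, matrix $A$.

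**2.2. A Two-Level Splitting.** We allow an imaginary shift on $V^\perp$ and solve

$$(A-i\tau Q)x=b.\tag{3}$$

Choose $\alpha>0$ with $0\le\tau\le\alpha$, and split $A-i\tau Q=M-N$, where

$$M=A-QAQ-i\alpha Q,\qquad N=-QAQ-i(\alpha-\tau)Q.\tag{4}$$

Thus $M$ keeps the coarse rows and columns of $A$, as a constraint preconditioner does [17]. It replaces the remaining block by an imaginary multiple of the identity. Imaginary shifts of the whole operator are familiar from Helmholtz problems [12].

Let the columns of $Z$ be an orthonormal basis of $V$, and put $B=QAZ$. The solution of $Mx=f$ is $x=Zz+(Bz-Qf)/(i\alpha)$, where

$$\Big(Z^*AZ-\frac i\alpha B^*B\Big)z=Z^*f-\frac i\alpha B^*f.\tag{5}$$

By a *coarse solve* we mean a solve with the matrix in (5) or its adjoint. This matrix has order $\dim V$ and is determined by $Z$ and $AZ$. For local $V$, forming $AZ$ takes as many split products as the width.

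**The Two-Level Iteration**

> Form $c=QM^{-1}b$, and let $L=I-(M^{-1})_VN_V$.
>
> Starting from $y_0=0$, take $j$ steps of conjugate gradients on $L^*Ly=L^*c$.
>
> Return $y_j$ and $x_j=M^{-1}(b+Ny_j)$.

Each step uses two products with $A$ and two coarse solves.

**2.3. Building the Coarse Space.** The construction runs in stages. A stage enlarges $V$ in order to reduce $\|T_V\|$ from $\Gamma\theta$ to $4\theta$, where $T$ is $A$ or $A^{-1}$. It uses the filter

$$Y=T_V(T_V+2i\theta I)^{-1}.\tag{6}$$

We are given integers $m$ and $d$ with $1\le m\le\min\{d,n\}$, which bound the width and dimension of the unknown space. For $0<\delta<1/2$, set

$$s=\Big\lceil\frac{\log 2n}{\log(8/5)}\Big\rceil,\qquad \eta=\frac{10^{-4}}{n^2},\qquad \Lambda=1+\log(1+\Gamma^2),\qquad \nu=\Big\lceil1100\,m\Lambda\log\frac{2n^{3/2}\Lambda}{\delta}\Big\rceil.\tag{7}$$

**Stage$(T,\theta,\Gamma,\delta)$**

> *Algorithm for multisplitting $Task_l$, $l=1,\dots,p$:*
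>
> For each of $\nu$ cycles,
>
> 1. Draw a standard complex Gaussian vector in block $l$ and remove its component in $V_l$. The pieces from all tasks form $\xi\in V^\perp$.
> 2. Together with the other tasks, compute $v\in V^\perp$ with $\|v-Y^s\xi\|\le\eta\|\xi\|$, where $Y$ belongs to the current $V$.
> 3. If $v\ne0$, then with probability $\min\{1,\ d\|D_lv\|^2/(m\|v\|^2)\}$, independently of the other tasks, add $z=D_lv/\|D_lv\|$ to the basis of $V_l$ and send $z$ and $Az$ to $Task_0$.
>
> endfor
>
> *Algorithm for accumulation $Task_0$:*
>
> After each cycle, append the new columns to $Z$ and $AZ$ and update the matrix in (5).
>
> Perform the coarse solves needed in step 2.

Applying powers of a matrix to a Gaussian vector is standard in low-rank approximation [15]. The rule in step 3 is a form of adaptive length-squared sampling [11].

The full algorithm is given a target $\alpha$ for $\|A_V\|$, a target $\sigma$ for $\|(A^{-1})_V\|$, and a number $K\ge2$ such that

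$$1\le\alpha\sigma\le K,\qquad\|A\|\le K\alpha,\qquad\|A^{-1}\|\le K\sigma.\tag{8}$$

**The Setup Algorithm**

> Initialize $V=\{0\}$, $J=\lceil\log_2K\rceil$, and $\delta'=\delta/(2J+2)$.
>
> For $j=J-1,\dots,0$, run Stage$(A,2^j\alpha,8,\delta')$.
>
> Run Stage$(A^{-1},\sigma,K,\delta')$.

The last stage never solves a system with $A$. As we show in §4.3, its filter needs only shifted systems (3), and these can be solved quickly before the stage has done its work.

## 3. Convergence of the Two-Level Iteration.

In this section $A$ is Hermitian and nonsingular, and $V$ is any subspace. We write $S=(A^{-1})_V$.

**LEMMA 3.1.** *Let $F$ be Hermitian with $Fx=Ax$ for $x\in V$, and let $t>0$. Then $F-itQ$ is nonsingular, and $\|((F-itQ)^{-1})_V\|\le1/t$.*

*Proof.* If $(F-itQ)x=f\in V^\perp$, then
$$t\|Qx\|^2=-\operatorname{Im}x^*f\le\|Qx\|\,\|f\|,$$
so $\|Qx\|\le\|f\|/t$. For $f=0$ this gives $x\in V$, hence $Ax=0$ and $x=0$. ∎

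The choice $F=A-QAQ$ shows that $M$, and hence the matrix in (5), is always nonsingular. The choice $F=A$ does the same for (3).

If $(A-i\tau Q)x=f\in V^\perp$, then $Qx=S(f+i\tau Qx)$. Therefore

$$S_\tau:=((A-i\tau Q)^{-1})_V=S(I-i\tau S)^{-1},\qquad\|S_\tau\|\le\min\{\|S\|,1/\tau\},\tag{9}$$

where $1/0=\infty$.

**THEOREM 3.2. Two-Level Convergence.** *Let $\alpha>0$, $\alpha\ge\|A_V\|$, and $0\le\tau\le\alpha$. Put $\chi=3+4\alpha\min\{\|S\|,1/\tau\}$, and let $x$ solve (3). Then the Two-Level Iteration satisfies*

$$\|Qx-y_j\|\le2\chi e^{-2j/\chi}\|Qx\|,\qquad\|b-(A-i\tau Q)x_j\|\le7\alpha e^{-2j/\chi}\|Qx\|.\tag{10}$$

*Proof.* Let $R=(M^{-1})_V$. Lemma 3.1 gives $\|R\|\le1/\alpha$, and (4) gives $\|N\|\le\sqrt2\,\alpha$. Hence $\|L\|\le1+\sqrt2$.

Since $N=QNQ$, compressing the identity $(M-N)^{-1}-M^{-1}=M^{-1}N(M-N)^{-1}$ to $V^\perp$ gives $S_\tau-R=RN_VS_\tau$. Consequently
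$$(I-RN_V)(I+S_\tau N_V)=I.$$
It follows from (9) that
$$\operatorname{cond}(L)\le(1+\sqrt2)(1+\sqrt2\,\alpha\|S_\tau\|)\le\chi.$$

The equation $x=M^{-1}(b+Nx)$ implies $LQx=c$. The standard bound for conjugate gradients on the normal equations [14] is
$$\|c-Ly_j\|\le2\Big(\frac{\chi-1}{\chi+1}\Big)^j\|c\|\le2e^{-2j/\chi}\|L\|\,\|Qx\|.$$
Multiplying by $\|L^{-1}\|$ gives the first inequality in (10). The second follows from
$$b-(M-N)x_j=N(Qx_j-y_j)=N(c-Ly_j)$$
and $2\sqrt2(1+\sqrt2)<7$. ∎

Take $\tau=0$ and $\alpha=\|A_V\|$, or $\alpha=1/\|A^{-1}\|$ if $A_V=0$. Then $\chi\le7\kappa(V)$, and the relative residual is at most $\epsilon$ after $O(\kappa(V)\log(2\operatorname{cond}(A)/\epsilon))$ steps. By §2.1, the same holds for every nonsingular matrix. This settles Problem 1.

## 4. Convergence of the Setup Algorithm.

**4.1. Two Lemmas.** If a positive semidefinite matrix has a small compression to $W^\perp$, then each of its dominant eigenvectors is close to $W$. This is false for indefinite matrices, as Example 3 in §7 illustrates. The next lemma supplies an averaged statement that remains true, with no dependence on the norm of the matrix.

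**LEMMA 4.1.** *Let $T$ be Hermitian, and let $\Pi$ be an orthogonal projector with $\|(I-\Pi)T(I-\Pi)\|\le\theta$. For $t>2\theta$, let $U$ be the spectral projector of $T$ for the eigenvalues of modulus at least $t$. Then $\operatorname{tr}\Pi U\ge\frac18\operatorname{tr}U$.*

*Proof.* Let $k=\operatorname{tr}U$, and let $\Omega$ be the restriction of $U\Pi U$ to the range of $U$. Suppose that $\operatorname{tr}\Omega<k/8$. Then the eigenvectors of $\Omega$ with eigenvalue at most $1/4$ span a space $\mathcal U$ of dimension greater than $k/2$.

Since $T$ maps the range of $U$ bijectively onto itself, there is a unit vector $y\in\mathcal U$ with $Ty\in\mathcal U$. Put $y'=Ty/\|Ty\|$, and define
$$a=(I-\Pi)(I-\Omega)^{-1}y,\qquad a'=(I-\Pi)(I-\Omega)^{-1}y',$$
where the inverse is taken on $\mathcal U$. Then $Ua=y$ and $\|a\|^2=y^*(I-\Omega)^{-1}y\le4/3$. Hence $\|(I-U)a\|^2\le1/3$. The same holds for $a'$.

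The norm of $T$ on the range of $I-U$ is at most $t$, so
$$|a'^*Ta|\ge|y'^*Ty|-t/3=\|Ty\|-t/3\ge2t/3.$$
But $a$ and $a'$ lie in the range of $I-\Pi$, so $|a'^*Ta|\le4\theta/3$. This contradicts $t>2\theta$. ∎

We next define a measure of progress. Let $T$ be Hermitian. Then the filter (6) is normal, and the covariance of $Y^s\xi$ is
$$C=(Y^*Y)^s=\big(T_V^2(T_V^2+4\theta^2I)^{-1}\big)^s.$$
We extend $C$ by zero on $V$. Write $u_+=\max\{u,0\}$ and $\log_+u=(\log u)_+$. For $0<a\le1$ put
$$X_a=a\Big(I+\frac{T_V^2}{4\theta^2}\Big),\qquad\phi_a(V)=\operatorname{tr}\log_+X_a,\qquad C_a=(I-X_a^{-1})_+.$$
Let $w(a)=s(s-1)a(1-a)^{s-2}$; note that $s\ge2$. Integration by parts gives
$$\int_0^1(1-z/a)_+\,w(a)\,da=(1-z)^s,\qquad0\le z\le1.$$
Since $Y^*Y=I-X_1^{-1}$, it follows that $C=\int_0^1C_a\,w(a)\,da$. We define
$$\Phi(V)=\int_0^1\phi_a(V)\,w(a)\,da.$$

**LEMMA 4.2.** *If $\|T_V\|\le\Gamma\theta$, then*
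$$\operatorname{tr}C\le\Phi(V)\le\Lambda\operatorname{tr}C.\tag{11}$$
*If $V\subset V'$ and $P$ is the orthogonal projector onto $V'\cap V^\perp$, then*
$$\Phi(V')\le\Phi(V)-\operatorname{tr}PC.\tag{12}$$

*Proof.* It suffices to prove both statements for $\phi_a$ and $C_a$ and then integrate. For $u\ge1$,
$$1-1/u\le\log u\le(1+\log u)(1-1/u).$$
The eigenvalues of $X_a$ are at most $1+\Gamma^2$, and this gives (11).

For (12), let $\bar X$ be obtained from $X_a$ by raising every eigenvalue below $1$ to $1$. Then $\phi_a(V)=\log\det\bar X$ and $C_a=I-\bar X^{-1}$. Let $\bar X'$ be the compression of $\bar X$ to $V'^\perp$.

For $x\in V'^\perp$ we have $\|T_{V'}x\|\le\|T_Vx\|$. Hence $\bar X'$ dominates the matrix $X_a$ belonging to $V'$, and it also dominates $I$. By the monotonicity of eigenvalues, $\phi_a(V')\le\log\det\bar X'$.

Let $E$ be the compression of $\bar X^{-1}$ to the range of $P$. The determinant formula for Schur complements gives $\det\bar X'=\det\bar X\cdot\det E$. Finally,
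$$\log\det E\le\operatorname{tr}(E-I)=-\operatorname{tr}PC_a.\qquad∎$$

**4.2. One Stage.**

**THEOREM 4.3. Convergence of a Stage.** *Let $T$ be Hermitian and $\theta>0$. Suppose that $\|T_W\|\le\theta$ for some local space $W$ of width at most $m$ and dimension at most $d$. Start Stage$(T,\theta,\Gamma,\delta)$ from a local space with $\|T_V\|\le\Gamma\theta$. Then the width grows by at most $\nu$. With probability at least $1-2\delta$, the dimension grows by at most $2\nu d/m$ and the final space satisfies $\|T_V\|\le4\theta$.*

*Proof.* Consider a cycle that starts with $\|T_V\|>4\theta$, and condition on the current $V$. We show that $\Phi$ decreases by a fixed fraction in expectation.

*Step 1: the diagonal blocks of $C$.* An eigenvalue of $T_V$ of modulus greater than $4\theta$ contributes at least $(4/5)^s$ to $\operatorname{tr}C$. Since $\log(5/4)/\log(8/5)<1/2$, the choice of $s$ gives

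$$\operatorname{tr}C\ge(4/5)^s\ge\frac1{2\sqrt n}.\tag{13}$$

The eigenvalues of modulus at most $2\theta$ together contribute at most $n2^{-s}\le\frac12(4/5)^s$. The rest of $C$ therefore carries at least half of its trace. Because $x^2/(x^2+4\theta^2)$ increases with $|x|$, this rest is a nonnegative combination of spectral projectors of $T_V$ for sets $\{|x|\ge t\}$ with $t>2\theta$.

Let $\Pi$ be the orthogonal projector onto $Q_VW$. On $V^\perp$, the operator $I-\Pi$ projects onto $(V+W)^\perp$, and $\|T_{V+W}\|\le\theta$. Lemma 4.1, applied to $T_V$, gives $\operatorname{tr}\Pi C\ge\frac1{16}\operatorname{tr}C$.

Since $V$ and $W$ are local, $\Pi$ is block diagonal, and its $l$th block has rank at most $m_l=\dim W_l$. With $C^{(l)}=D_lCD_l$, the Cauchy–Schwarz inequality for the Frobenius norm gives

$$\sum_l\sqrt{m_l}\,\|C^{(l)}\|_F\ge\frac{\operatorname{tr}C}{16}.\tag{14}$$

*Step 2: the sampled vector.* Define the seminorm
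$$q(v)=\sum_l\sqrt{m_l}\,(v^*C^{(l)}v)^{1/2}.$$
Write $v=u+e$ with $u=Y^s\xi$. A centered complex Gaussian vector $y$ satisfies $\mathbb E\|y\|^4\le2(\mathbb E\|y\|^2)^2$. By Hölder's inequality, $\mathbb E\|y\|\ge(\mathbb E\|y\|^2/2)^{1/2}$. For $y=(C^{(l)})^{1/2}u$ we have $\mathbb E\|y\|^2=\|C^{(l)}\|_F^2$, so (14) gives
$$\mathbb Eq(u)\ge\frac{\operatorname{tr}C}{16\sqrt2}.$$

For the error,
$$q(e)\le\sqrt m\sum_l(\operatorname{tr}C^{(l)})^{1/2}\|D_le\|\le(m\operatorname{tr}C)^{1/2}\|e\|.$$
By (7), (13), and $m\le n$, we have $m\,\mathbb E\|e\|^2\le m\eta^2n\le2\cdot10^{-8}\operatorname{tr}C$. Therefore

$$\mathbb Eq(v)\ge\frac{\operatorname{tr}C}{23},\qquad\mathbb E\|v\|^2\le1.01\operatorname{tr}C.\tag{15}$$

*Step 3: the retained pieces.* The vectors $D_lv$ are mutually orthogonal and lie in $V^\perp$. Let $P$ project onto the span of those that are retained. A retained piece contributes $v^*C^{(l)}v/\|D_lv\|^2$ to $\operatorname{tr}PC$. Put $\beta_l=\|D_lv\|^2+(m/d)\|v\|^2$. The sampling rule gives
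$$\mathbb E\operatorname{tr}PC\ge\mathbb E\sum_l\frac{v^*C^{(l)}v}{\beta_l},$$
where $0/0$ is read as $0$. Moreover, $\sum_lm_l\beta_l\le2m\|v\|^2$. By the Cauchy–Schwarz inequality and (15),
$$\mathbb E\operatorname{tr}PC\ge\frac{(\mathbb Eq(v))^2}{2m\,\mathbb E\|v\|^2}\ge\frac{\operatorname{tr}C}{1100\,m}.$$
The bound $\|T_V\|\le\Gamma\theta$ persists as $V$ grows. By Lemma 4.2, the next space $V'$ satisfies

$$\mathbb E\,\Phi(V')\le\Big(1-\frac1{1100\,m\Lambda}\Big)\Phi(V).\tag{16}$$

*Step 4: all cycles.* Let $\mathcal E_j$ be the event that $\|T_V\|>4\theta$ after $j$ cycles. These events decrease with $j$, and initially $\Phi\le n\Lambda$. By (16), the final space satisfies
$$\mathbb E[\Phi\,\mathbf 1_{\mathcal E_\nu}]\le n\Lambda\exp\Big(-\frac{\nu}{1100\,m\Lambda}\Big)\le\frac{\delta}{2\sqrt n}.$$
On $\mathcal E_\nu$ we have $\Phi\ge1/(2\sqrt n)$ by (11) and (13). Hence $\mathcal E_\nu$ has probability at most $\delta$.

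Each cycle adds at most one vector to each block, and its sampling probabilities sum to at most $d/m$. If $\Delta$ is the total number of vectors added, then $\mathbb E\,2^\Delta\le e^{\nu d/m}$. Thus $\Delta>2\nu d/m$ has probability at most $(e/4)^{\nu d/m}\le e^{-\nu/3}\le\delta$. ∎

**4.3. The Complete Algorithm.** All constants in the $O$ notation below are absolute.

**THEOREM 4.4. Nearly Optimal Coarse Spaces.** *Let $A$ be any nonsingular matrix of order $n$. Let $m,d,\delta$ be as in §2.3, let $\alpha,\sigma,K$ satisfy (8), and put $\kappa=\alpha\sigma$ and $\rho=\log(nK/\delta)$. Suppose that some local space $W$ of width at most $m$ and dimension at most $d$ satisfies*

$$\|A_W\|\le\alpha,\qquad\|(A^{-1})_W\|\le\sigma.\tag{17}$$

*The Setup Algorithm can be carried out, without knowledge of $W$, using $O(m\rho^2)$ split products, $O(m\kappa\rho^4)$ ordinary products, and $O(m\kappa\rho^4)$ coarse solves. The products are with $A$ and $A^*$. With probability at least $1-\delta$, it yields a local space $V$ of width $O(m\rho^2)$ and dimension $O(d\rho^2)$ such that*

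$$\|A_V\|\le4\alpha,\qquad\|(A^{-1})_V\|\le4\sigma.\tag{18}$$

*In that event, for every $b$ and $0<\epsilon<1$, the Two-Level Iteration reaches relative residual $\epsilon$ after $O(\kappa\log(K/\epsilon))$ further products and coarse solves.*

*Proof.* By §2.1 we may assume that $A$ is Hermitian.

The space $W$ satisfies the hypothesis of Theorem 4.3 in every stage. The first stage starts with $\|A\|\le2^J\alpha=2\theta$. If a stage for $A$ succeeds, the next stage for $A$ starts with $\|A_V\|\le8\theta$. The last stage starts with $\|(A^{-1})_V\|\le K\sigma$. Hence all $J+1$ stages succeed with probability at least $1-\delta$, and then (18) holds.

Each of the first $J=O(\rho)$ stages has $O(m\rho)$ cycles, and the last has $O(m\rho^2)$. This gives the bounds on the width and dimension. Step 3 of a cycle needs one split product.

It remains to implement step 2. Since $\|Y\|\le1$, it suffices to apply $Y$ successively $s$ times, each time with error at most $\eta/(2s)$ times the norm of the input.

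In a stage for $A$, we have $Y=I-2i\theta(A_V+2i\theta I)^{-1}$. The singular values of $A_V+2i\theta I$ lie between $2\theta$ and $2\sqrt{17}\,\theta$. Thus $O(\rho)$ steps of conjugate gradients on the normal equations suffice for each application.

In the last stage, put $\tau=1/(2\sigma)$. By (9),
$$Y=S(S+2i\sigma I)^{-1}=-i\tau S_\tau .$$
So $Yf=-i\tau Qx$, where $x$ solves (3) with right-hand side $f\in V^\perp$. At this point $\|A_V\|\le4\alpha$, and $\tau\le\alpha$ by (8). We apply Theorem 3.2 with $4\alpha$ in place of $\alpha$. Whatever the size of $\|S\|$, we have $\chi\le3+32\kappa$. By the first inequality in (10), $O(\kappa\rho)$ steps suffice for each application.

Since $s=O(\rho)$, each of the $O(m\rho^2)$ cycles costs $O(\kappa\rho^2)$ products and coarse solves. The iteration counts can be fixed in advance, so this cost bound also holds if a stage fails.

Finally, suppose that (18) holds. Theorem 3.2 with $\tau=0$ and $4\alpha$ in place of $\alpha$ has $\chi\le3+64\kappa$. The residual is at most
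$$28\alpha\|A^{-1}\|\,e^{-2j/\chi}\|b\|\le28K^2e^{-2j/\chi}\|b\|.\qquad∎$$

The theorem applies to every local $W$ with $\kappa=\kappa(W)$. Indeed, we can choose $\alpha\in[\|A_W\|,\|A\|]$ and $\sigma\in[\|(A^{-1})_W\|,\|A^{-1}\|]$ with $\alpha\sigma=\kappa(W)$. Then (8) holds for any $K\ge\max\{2,\operatorname{cond}(A)\}$. If only a solution is wanted, none of these numbers need be known.

**COROLLARY 4.5. Unknown Parameters.** *There is a randomized algorithm that is given only the blocks, $b\ne0$, numbers $\epsilon,\delta\in(0,1/2)$, and access to split products with a nonsingular $A$ and with $A^*$, and that has the following property. With probability at least $1-\delta$, it returns $x$ with $\|b-Ax\|\le\epsilon\|b\|$ after*
$$O\Big(\min_{W\ \mathrm{local}}(1+\operatorname{width}W)\,\kappa(W)\cdot\log^9\frac{n\operatorname{cond}(A)}{\epsilon\delta}\Big)$$
*split products.*

*Proof.* A trial is specified by integers $k\ge1$, $|h|\le k$, $0\le j\le k$, and $0\le r\le\lceil\log_2n\rceil$. It runs the setup and the iteration of Theorem 4.4 with
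$$K=2^k,\qquad\alpha=2^h\frac{\|Ab\|}{\|b\|},\qquad\sigma=\frac{2^j}{\alpha},\qquad m=\min\{2^r,n\},\qquad d=pm,$$
and then tests the residual. By Lemma 3.1, a trial is well defined even if its parameters are wrong. Its cost has a bound $c$ that is known in advance.

In round $t=1,2,\dots$, run every trial with $ck^4\log(4n)\le2^t$, and stop when a test is passed. There are $O(k^2\log 4n)$ trials for each $k$, so round $t$ costs $O(2^t)$.

Fix a minimizing $W$, and let $\alpha_0,\sigma_0$ be the numbers chosen for it before the corollary. Both $\alpha_0$ and $\|Ab\|/\|b\|$ lie between $1/\|A^{-1}\|$ and $\|A\|$. Hence there is a trial with $k=\lceil\log_2(4\operatorname{cond}A)\rceil$ and
$$\alpha_0\le\alpha<2\alpha_0,\qquad2\kappa(W)\le\alpha\sigma<4\kappa(W),\qquad\operatorname{width}W\le m\le2(1+\operatorname{width}W).$$
It satisfies (8) and (17), so it succeeds with probability at least $1-\delta$. The total cost through the first round that contains it is $O(ck^4\log4n)$. ∎

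## 5. Truncated-Newton for Nonlinear Equations.

We return to the setting of [16]. Let $g:\mathbb R^n\to\mathbb R^n$ have derivative $H(x)$. An inexact Newton step is $x_{k+1}=x_k+d_k$, where
$$\|H(x_k)d_k+g(x_k)\|\le\epsilon_k\|g(x_k)\|.$$
We assume exact products with $H$ and $H^T$, as supplied by automatic differentiation. No symmetry or definiteness is required. Locally, one setup serves for all steps.

**THEOREM 5.1. Local Convergence and Cost.** *Let $g(x^*)=0$, with $H$ Lipschitz continuous near $x^*$ and $H(x^*)$ nonsingular. Suppose that the hypotheses of Theorem 4.4 hold for $A=H(x^*)$, with strict inequality in the four norm bounds of (8) and (17). Build $V$ once from $H(x_0)$, and take $\epsilon_k=\min\{1/2,\|g(x_k)\|\}$. If $x_0$ is close enough to $x^*$, then with probability at least $1-\delta$ the iterates converge quadratically and step $k$ costs $O(m\rho^2+\kappa\log(K/\epsilon_k))$ products.*

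*Proof.* By continuity, there is a ball about $x^*$ on which (8) and (17) hold for $H(x)$ with the same $W$. We shrink it so that any two of its points satisfy
$$\|H(x)-H(x')\|\le\alpha,\qquad\|H(x)^{-1}-H(x')^{-1}\|\le\sigma.$$
If the setup succeeds at $x_0$, then (18) holds throughout the ball with $5$ in place of $4$.

At each step, $O(m\rho^2)$ split products refresh the matrix in (5), and Theorem 3.2 bounds the number of iterations. Taking the real part of the computed direction does not increase its residual. With this forcing sequence, inexact Newton iterates started close enough to $x^*$ stay in the ball and converge quadratically [8]. ∎

## 6. Lower Bounds.

In this section an algorithm may do any computation, but it learns about $A$ only through split products. We say that it *fails* if its output $\hat x$ satisfies $\|\hat x-A^{-1}b\|>\frac12\|A^{-1}b\|$.

The first result uses the fact that a Gaussian system of order $q$ requires order $q$ products. That fact is due to Dereziński, Mahoney, Meyer, and Musco [10]. We include a short proof of the form we need, based on Gaussian conditioning as in [3].

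**THEOREM 6.1. Optimality of the Product Count.** *There is a constant $c>0$ with the following property. Let $m\ge1$, $p\ge2$, and $\kappa\ge1/c$. Every randomized algorithm that uses at most $cm\kappa$ split products fails with probability greater than $1/2$ on some Hermitian system with $p$ blocks, of order at most $m\kappa+p$ and condition number at most $(m\kappa)^2$, that has a local space $W$ of width at most $m$ with $\kappa(W)\le\kappa$.*

*Proof.* Let $q=\lfloor m\kappa/27\rfloor$. By taking $c$ small, we may assume that $q$ is large and $q\ge2m$. Let $G$ be a standard complex Gaussian matrix of order $q$. The first two blocks carry the matrix $\left(\begin{smallmatrix}0&G\\G^*&0\end{smallmatrix}\right)$ and the right-hand side $(e_1,0)$. The other blocks are uncoupled scalar equations $x_l=0$. A split product amounts to one product with $G$ and one with $G^*$, and the problem is to find $G^{-1}e_1$.

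*The matrix is usually admissible.* Put $r=\lceil m/2\rceil$, and let $G_1$ consist of $q-r$ columns of $G$. Each diagonal entry of $(G_1^*G_1)^{-1}$ is the reciprocal of a Gamma variable of shape $r+1$, so $\mathbb E\operatorname{tr}(G_1^*G_1)^{-1}\le q/r$. Similarly, $\|G^{-1}f\|^{-2}$ is a standard exponential variable for each unit vector $f$. Also, $\|G\|/\sqrt q\to2$ in probability. Thus each of the events
$$\operatorname{tr}(G_1^*G_1)^{-1}\le20q/r,\qquad\|G^{-1}\|_F^2\le20q^2,\qquad\|G\|\le3\sqrt q$$
has probability at least $0.95$.

Suppose that all three hold. Then $G_1$ has fewer than $r$ singular values below $r/\sqrt{20q}$. By interlacing, $G$ has at most $2r-1\le m$ of them. Let $W$ be spanned by the corresponding left and right singular vectors and the scalar blocks. Then $\kappa(W)\le3\sqrt{20}\,q/r\le\kappa$, and $\operatorname{cond}(A)\le(m\kappa)^2$.

*The algorithm usually fails.* Fix its random choices. After $t$ products with $G$ or $G^*$, we will have revealed $G$ on a space $\mathcal R_t$ and $G^*$ on a space $\mathcal L_t$, both of dimension $t$. Let $G_t$ be the remaining block of $G$, from $\mathcal R_t^\perp$ to $\mathcal L_t^\perp$. Let $x_t$ be the projection of $G^{-1}e_1$ on $\mathcal R_t^\perp$. We maintain two properties: conditionally on what has been revealed, $G_t$ is standard Gaussian, and $r_t=G_tx_t$ is known.

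The next product can be answered from one product of $G_t$ or $G_t^*$ with a unit vector. If $G_tu$ is requested, put $v=G_tu/\|G_tu\|$ and also reveal $G_t^*v$. If $G_t^*v$ is requested, put $u=G_t^*v/\|G_t^*v\|$ and also reveal $G_tu$. Adjoin $u$ to $\mathcal R_t$ and $v$ to $\mathcal L_t$. By unitary invariance, $G_{t+1}$ is again conditionally Gaussian, and
$$r_{t+1}=(I-vv^*)\big(r_t-(u^*x_t)G_tu\big).$$
This vector is known. In the first case $(I-vv^*)G_tu=0$, and in the second $u^*x_t=v^*r_t/\|G_t^*v\|$.

Let $f_t=|u^*x_t|^2/\|x_t\|^2$. In the first case the direction of $x_t$ is uniform, so $f_t$ has conditional mean $1/(q-t)$. In the second,
$$f_t\le\frac{\|r_t\|^2/\|x_t\|^2}{\|G_t^*v\|^2}.$$
The numerator is standard exponential, and the denominator is Gamma of shape $q-t$. By the Cauchy–Schwarz inequality, the conditional mean is at most $\sqrt2/(q-t-2)$. In both cases it is at most $2/q$ for $t\le q/20$.

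Treat the second block of the output as one last argument for $G$. If $c$ is small, the total number $k$ of products is at most $q/20$. The error is at least $\|x_k\|$, and
$$\|x_k\|^2\ge\Big(1-\sum_{t<k}f_t\Big)\|x_0\|^2.$$
The sum has mean at most $0.1$, so the algorithm fails with probability at least $0.86$. Failure and the three events above therefore occur together with probability greater than $1/2$. Averaging over the random choices of the algorithm gives a fixed admissible $G$ as required. ∎

The second result adapts the adversary argument of Nemirovsky and Yudin [21].

**THEOREM 6.2. Necessity of Randomization.** *Let $p\ge2$. Every deterministic algorithm that uses fewer than $3p/4-1$ split products fails on some positive definite system with $p$ blocks of order $p+1$ and condition number at most $4p^2$ that has a local space $W$ of width $1$ with $\kappa(W)=1$.*

*Proof.* Let $F$ be the tridiagonal matrix of order $p$ with off-diagonal entries $-1$ and diagonal $(2,\dots,2,1)$. Its inverse has entries $\min\{j,k\}$, so its eigenvalues lie in $[p^{-2},4]$. Let $Z=[w_1,\dots,w_p]$, where $w_l$ is a unit vector in block $l$, and put
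$$A=I+Z(F-I)Z^*,\qquad b=w_1.$$
The range $W$ of $Z$ has $\kappa(W)=1$, and the solution is $w_1+\dots+w_p$.

Fix $w_1$. When the $t$th vector is submitted, choose $w_{t+1}$ orthogonal to all vectors submitted so far. If the algorithm stops after $k$ products, choose the remaining $w_l$ orthogonal to all submitted vectors and to the output.

We have $AD_lv=D_lv+(w_l^*v)Z(F-I)e_l$, and the $t$th vector is orthogonal to every $w_l$ with $l>t$. Hence the $t$th answer involves only $w_1,\dots,w_{t+1}$, and these choices are consistent. The squared error is at least $p-k-1>p/4$. ∎

The adjoint cannot be dispensed with in general either. Already for $p=1$, there are perfectly conditioned systems that require order $n$ products if only $A$ is available [9].

## 7. Examples.

**Example 1. Weak approximation properties.** Suppose that for all $x$,
$$\|Q_Wx\|^2\le\frac{\omega}{\|A\|}\,x^*(A^*A)^{1/2}x,\qquad\|Q_Wx\|^2\le\frac{\omega}{\|A\|}\,x^*(AA^*)^{1/2}x,$$
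with $\omega\ge1$. These are the weak approximation properties of nonsymmetric algebraic multigrid [5, 19].

Let $A=U_1\Sigma U_2^*$ be a singular value decomposition. The hypotheses say that $\|Q_WU_j\Sigma^{-1/2}\|^2\le\omega/\|A\|$ for $j=1,2$, and hence $\kappa(W)\le\omega$. By Theorem 3.2, these two properties alone guarantee two-level convergence when the coarse problem is (5), formed for the matrix (2).

**Example 2. Difference equations.** Divide a square grid into $p$ blocks of $r\times r$ points, and let $X$ be the five-point Dirichlet Laplacian with diagonal entries $4$. Let $A$ be any matrix for which $X^{-1/2}AX^{-1/2}$ has condition number $\gamma$. Thus $\gamma$ is the ratio of the continuity and inf-sup constants in the discrete $H^1$ norm. Convection and indefinite terms are allowed.

Let $W$ consist of the vectors that are constant on each block. The discrete Poincaré inequality gives $\|Q_Wx\|^2\le(r^2/4)\,x^*Xx$, and $\|X\|\le8$. Hence $\kappa(W)\le2r^2\gamma$.

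Corollary 4.5 solves the system with $r^2\gamma$ products up to logarithms, for any number of blocks. The same bound holds after an unknown unitary change of basis in each block, when the constant vectors are no longer of any use.

**Example 3. Failure of the usual reductions.** Let each block have order $p+1$, and let $W$ be spanned by the first coordinate of each block. Define an isometry $G:\mathbb C^p\to W^\perp$ by $Gx=p^{-1/2}(x,\dots,x)$. Let $F$ be any matrix of order $p$ with singular values at least $t>1$. With respect to $W\oplus W^\perp$, put
$$A=\begin{pmatrix}0&F^{-1}G^*\\GF^{-*}&I-GG^*\end{pmatrix},\qquad A^{-1}=\begin{pmatrix}0&F^*G^*\\GF&I-GG^*\end{pmatrix}.$$
Then $\kappa(W)=1$, although the Galerkin coarse matrix is zero. The dominant unit eigenvectors of $A^{-1}$ are at distance $1/\sqrt2$ from $W$.

The normal equations, with matrix $A^2$, have no comparable coarse space. Let $V$ be local of width $m\le p-2$. The eigenvalue $1$ of $A^2$ has multiplicity $p^2-p>\dim V$, so $\|(A^2)_V\|\ge1$. Also,
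$$\|(A^{-2})_V\|=\|Q_VA^{-1}\|^2\ge\frac{t^2}{p}\|Q_VG\|_F^2\ge t^2\Big(1-\frac mp\Big),$$
which can be arbitrarily large. Theorem 4.4 therefore cannot be obtained by applying its positive definite case to $A^*A$.

## 8. Conclusions.

We have analyzed a two-level Krylov multisplitting algorithm for arbitrary nonsingular systems, in exact arithmetic and with products by the matrix and its adjoint. It has the following properties:

1. The convergence rate is governed by the single quantity (1), and the coarse problem is nonsingular for every coarse space.
2. Given the parameters of an unknown local coarse space, the algorithm matches its value of (1) within a factor of 16. It matches its width and total dimension within a squared logarithmic factor.
3. The bound on the number of products depends on the number of tasks only through the best width and value of (1). It is optimal in the worst case up to logarithms.
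4. Near a solution of a nonlinear system, one coarse space serves for all Newton steps.

The constants in (7) are not tuned, and we report no numerical experiments. Unlike the algorithm of [16], the Two-Level Iteration waits for the accumulation task at every step. The effects of rounding and finite difference errors remain to be studied, as does the replacement of the direct coarse solve by further levels.
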